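# OPTIMAL MIXING FOR THE HARD-CORE MODEL ON PLANAR GRAPHS AND GRAPHS OF BOUNDED ARBORICITY AT SMALL FUGACITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A graph is $k$-orientable if its edges can be directed with all out-degrees at most $k$. We show that, for fixed $k$ and fixed $0<\lambda\le 1/(3k-1)$, hard-core Glauber dynamics reaches accuracy $\varepsilon$ in $O_{k,\lambda}(n\log((n+1)/\varepsilon))$ steps on every $k$-orientable graph with $n$ vertices, whatever its maximum degree. This covers all planar graphs for $\lambda\le 1/8$. The result follows from a criterion valid at any fixed fugacity: on a $k$-orientable graph, spectral independence for all fugacity vectors bounded by $\lambda$ implies exponential decay of relative entropy, up to a constant prefactor. Consequently, on a class of $k$-orientable graphs closed under attaching leaves, the mixing bound holds exactly when the relaxation time is $O(n)$. The proof follows the entropy of randomly thinned configurations and uses no monotonicity.

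## 1. STATEMENT AND THE THINNING PRINCIPLE

Let $G=(V,E)$ be a simple graph with $n$ vertices. For $x\in[0,\infty)^V$, the hard-core measure $\mu_x$ gives an independent set $\sigma$ probability proportional to $x^\sigma=\prod_{v\in\sigma}x_v$. We write $\sigma_v$ for the indicator of $v\in\sigma$, and $\mu_\lambda$ when all fugacities equal $\lambda$. Let $P_A$ be conditional expectation given $\sigma\setminus A$. Glauber dynamics for $\mu_\lambda$ has transition matrix and continuous-time generator

$$M=\frac1n\sum_{v\in V}P_{\{v\}},\qquad L=n(M-\mathrm{Id}).$$

Let $t_{\rm mix}(\varepsilon)$ be the worst-start total-variation mixing time of $M$, and let $D(\cdot\|\cdot)$ denote relative entropy.

A graph is $k$-orientable exactly when each subgraph has at most $k$ times as many edges as vertices [14]. Examples are the graphs of arboricity, degeneracy or treewidth at most $k$. Trees are $1$-orientable and planar graphs are $3$-orientable.

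**Theorem 1.1.** *Fix an integer $k\ge1$ and $0<\lambda\le 1/(3k-1)$. There is $C=C(k,\lambda)$ such that every $k$-orientable graph on $n$ vertices satisfies*

$$t_{\rm mix}(\varepsilon)\le Cn\big(\log(n+1)+\log(1/\varepsilon)\big),\qquad 0<\varepsilon\le1/4. \tag{1.1}$$

*In particular, (1.1) holds on all planar graphs for each fixed $\lambda\le1/8$.*

The restriction on $\lambda$ serves only to verify a form of spectral independence [4]. Say that $G$ satisfies $\mathrm{SI}(\lambda,\eta)$ if, for every $x\in[0,\lambda]^V$,

$$\operatorname{Var}_{\mu_x}\Big(\sum_v h_v\sigma_v\Big)\le\eta\sum_v h_v^2\,\mu_x(\sigma_v)\qquad\text{for all }h\in\mathbb R^V. \tag{1.2}$$

**Theorem 1.2.** *For all $k\ge1$, $\lambda>0$ and $\eta\ge1$ there are $c,C>0$ with the following property. If $G$ is $k$-orientable and satisfies $\mathrm{SI}(\lambda,\eta)$, then (1.1) holds, and for every initial law $\nu$ and every $t\ge0$,*

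$$D(\nu e^{tL}\|\mu_\lambda)\le Ce^{-ct}D(\nu\|\mu_\lambda). \tag{1.3}$$

**Corollary 1.3.** *Fix $k\ge 1$ and $\lambda>0$. Let $\mathcal G$ be a class of $k$-orientable graphs that is closed under attaching a new leaf to any vertex. The following are equivalent, with constants uniform over $\mathcal G$:*

1. *inequality (1.2) holds for the constant vector $x\equiv\lambda$;*
2. *the spectral gap of $M$ is $\Omega(1/n)$;*
3. *the mixing bound (1.1) holds.*

The starting point is [1], which proves (1.1) on trees for $\lambda\le2^{-10}$. A spectral gap $\Omega(1/n)$ on all trees was proved by Efthymiou, Hayes, Štefankovič and Vigoda [10] for $\lambda\le1.3$, and by Chen, Yang, Yin and Zhang [8, Theorem 7] for each fixed $\lambda<e^2$. Both papers obtain $O(n\log n)$ mixing only at bounded degree. Corollary 1.3 and [8] together give (1.1) on all trees for $\lambda<e^2$.

On planar graphs, Guo and Zhang [13] proved a gap of at least $1/(2n)$ at sufficiently small constant fugacity, which yields $O(n^2)$ mixing. The optimal mixing theorems of [7, 9] need the fugacity to lie below the uniqueness threshold of the maximum degree. The degree-free entropy factorization of Guo and Pan [12] needs marginals bounded away from zero, which fails at the center of a large star.

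The method of [1] does not carry over. Monotone censoring needs a bipartite graph, and the factorization over depth bands needs a tree. A modified logarithmic Sobolev inequality is also unavailable, since it fails uniformly on stars [10, Remark 1.4].

We instead hide each particle with probability $\theta$ and follow the entropy of the visible part. An occupied vertex of high degree shows that its neighbors are vacant, even when some particles are hidden. Its death therefore lowers the thinned entropy at once, although the full entropy reacts only later. Averaging over $\theta$ gives a Lyapunov function comparable to the entropy. This requires three estimates: an exponential moment bound for local functions, an entropy bound for vacant neighborhoods, and an inequality for one-site marginals at small fugacity.

Throughout, fix an orientation of $G$ with out-degrees at most $k$. Let $W_v$ be the set of in-neighbors of $v$, and put $U_v=W_v\cup\{v\}$. A vertex lies in at most $k$ sets $W_v$ and at most $k+1$ sets $U_v$. Every subgraph has a vertex of degree at most $2k$, so we may fix a proper coloring with $\chi=2k+1$ colors. With $N[v]$ the closed neighborhood, put

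$$a_v=\mathbf 1\{\sigma\cap N[v]=\emptyset\},\qquad b_v=\mathbf 1\{\sigma\cap W_v=\emptyset\}.$$

The set $N[v]\setminus W_v$ has at most $k+1$ elements, so

$$\mu_x(\sigma_v)=x_v\mu_x(a_v),\qquad (1+\max_u x_u)^{-k-1}\mu_x(b_v)\le\mu_x(a_v)\le\mu_x(b_v). \tag{1.4}$$

For $\mu_x$, let $\mathcal L_v=(1+x_v)(P_{\{v\}}-\mathrm{Id})$ and $\mathcal L=\sum_v\mathcal L_v$. Under $\mathcal L$, a particle is born at $v$ at rate $x_va_v$ and dies at rate one. When $x\equiv\lambda$ we have $\mathcal L=(1+\lambda)L$.

## 2. ENTROPY IDENTITIES FOR THE THINNING CHANNEL

We use the nonnegative functions

$$\Psi(a,b)=a\log\frac ab-a+b,\qquad \Phi(a,b)=(a-b)\log\frac ab,\qquad \Delta(a,b)=\frac{(a-b)^2}{a+b}.$$

They are convex and homogeneous of degree one, hence subadditive. Since $\Psi(a,b)\le(a-b)^2/b$, we have $\Psi\le(R+1)\Delta$ when $a\le Rb$. Also $\Psi(a,b)\ge\frac12a\log(a/b)$ when $a\ge e^2b$, and $\Phi(a,b)\ge(a-b)^2/\max(a,b)$. Recall that

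$$\nu(g)\le D(\nu\|\mu)+\log\mu(e^g). \tag{2.1}$$

Let $\mu=\mu_x$, and let $\nu$ have the same support. For vertices with $x_v>0$, put

$$p_v=\nu(\sigma_v),\qquad \hat p_v=x_v\nu(a_v),\qquad q_v=\mu(\sigma_v).$$

Summing over these vertices, define

$$J(\nu,\mu)=\sum_v\Psi(p_v,q_v),\qquad I(\nu,\mu)=\sum_v\Phi(p_v,\hat p_v),\qquad \Gamma(\nu,\mu)=\sum_v(p_v-\hat p_v)\log\frac{p_v}{q_v}.$$

Hide each particle of $\sigma$ independently with probability $\theta\in(0,1)$, and let $Y$ be the visible set. Write $\bar\nu,\bar\mu$ for the laws of $Y$, and $\nu^Y,\mu^Y$ for the conditional laws of $\sigma\setminus Y$. Then $\mu^Y$ is the hard-core measure with fugacities $\theta x_va_v(Y)$. With $D=D(\nu\|\mu)$, put

$$K(\theta)=D(\bar\nu\|\bar\mu),\qquad H(\theta)=D-K(\theta)=\mathbb E\,D(\nu^Y\|\mu^Y),$$

where $\mathbb E$ averages over $Y\sim\bar\nu$. A dot denotes the time derivative as $\nu$ evolves under $\mathcal L$.

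Thinning is the down step of the field dynamics [6] and the negative-fields localization of [9]. Identity (2.2) and Corollary 2.2 belong to that theory; we prove them for completeness.

**Lemma 2.1** (Derivatives of the thinned entropy). *For $0<\theta<1$,*

$$\theta H'(\theta)=\mathbb E\,J(\nu^Y,\mu^Y), \tag{2.2}$$

$$\mathbb E\,\Gamma(\nu^Y,\mu^Y)=-\frac{\theta}{1-\theta}\dot K(\theta),\qquad \mathbb E\,I(\nu^Y,\mu^Y)\le-\theta\dot D. \tag{2.3}$$

*Proof.* Here $p_v,\hat p_v,q_v$ refer to the pair $(\nu^Y,\mu^Y)$. Comparing the cases in which a particle at $v$ is visible or hidden gives

$$\bar\nu(Y+v)=\frac{1-\theta}{\theta}\bar\nu(Y)p_v,\qquad \bar\mu(Y+v)=\frac{1-\theta}{\theta}\bar\mu(Y)q_v.$$

So $f=\bar\nu/\bar\mu$ satisfies $f(Y+v)/f(Y)=p_v/q_v$. As $\theta$ increases, each visible particle disappears at rate $1/(1-\theta)$. Hence

$$K'=\sum_Y\bar\nu'\log f-\sum_Y\bar\mu' f=-\frac1\theta\,\mathbb E\sum_v\Big(p_v\log\frac{p_v}{q_v}-p_v+q_v\Big),$$

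which is (2.2).

Under $\mathcal L$, the net current from $\sigma$ to $\sigma+v$ is $x_v\nu(\sigma)-\nu(\sigma+v)$, for $a_v(\sigma)=1$. Summing over such $\sigma$,

$$\sum_\sigma \mathbb P(Y\mid\sigma)\,x_v\nu(\sigma)=\frac{\bar\nu(Y)\hat p_v}{\theta},\qquad \sum_\sigma \mathbb P(Y\mid\sigma)\,\nu(\sigma+v)=\frac{\bar\nu(Y)p_v}{\theta}. \tag{2.4}$$

A particle added at $v$ is visible with probability $1-\theta$. Therefore

$$\dot K=\sum_Y\dot{\bar\nu}\log f=\frac{1-\theta}{\theta}\,\mathbb E\sum_v(\hat p_v-p_v)\log\frac{p_v}{q_v}.$$

Finally, $-\dot D=\sum_v\sum_{\sigma:a_v(\sigma)=1}\Phi(\nu(\sigma+v),x_v\nu(\sigma))$. Insert $\sum_Y\mathbb P(Y\mid\sigma)=1$, and apply subadditivity and (2.4). $\square$

**Corollary 2.2** (Variance left after thinning). *If $G$ satisfies $\mathrm{SI}(\lambda,\eta)$ and $x\in[0,\lambda]^V$, then under $\mu_x$,*

$$\mathbb E\operatorname{Var}(f\mid Y)\ge\theta^\eta\operatorname{Var}f.$$

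*Proof.* Assume $\mu(f)=0$ and expand (2.2) to second order in $\epsilon$ at $\nu=(1+\epsilon f)\mu$. This gives

$$\theta\frac{d}{d\theta}\mathbb E\operatorname{Var}(f\mid Y)=\mathbb E\sum_v\frac{\operatorname{Cov}_{\mu^Y}(f,\sigma_v)^2}{\mu^Y(\sigma_v)}\le\eta\,\mathbb E\operatorname{Var}(f\mid Y).$$

The inequality is the dual form of (1.2). Integrate from $\theta$ to $1$. $\square$

## 3. A DEGREE-INDEPENDENT BOCHNER ESTIMATE

We verify spectral independence by expanding $\|\mathcal Lf\|^2$, following the Bochner method of [5, 15, 11]. Here the second-order terms of the expansion are kept and used to control large in-neighborhoods. Put

$$\lambda_k=\frac1{3k-1},\qquad \alpha=\frac25(1+\lambda_k),\qquad \nabla_vf(\sigma)=f(\sigma+v)-f(\sigma).$$

**Lemma 3.1** (Value at the empty set). *There is $B=B(k)\in[1,9/5)$ with the following property. Let $F$ be a graph oriented with out-degrees at most $k-1$ and with fugacities $x_w\le\lambda_k$, and let $s=\sum_wx_w$. Every function $g$ on the independent sets of $F$ satisfies*

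$$(\lambda_k+s)\,g(\emptyset)^2\le B\sum_Sx^S\Big[\alpha g(S)^2+\sum_wx_wa_w(S)(\nabla_wg(S))^2\Big].$$

*Proof.* Discarding terms that involve sets of size three or more, the sum over $S$ is at least

$$\alpha g(\emptyset)^2+\sum_wx_w\Big[(g(w)-g(\emptyset))^2+\alpha g(w)^2+\sum_{w'\notin N[w]}x_{w'}\Big((g(ww')-g(w))^2+\frac\alpha2g(ww')^2\Big)\Big].$$

Let $\varphi(t)=t/(1+t)$ and $s_w=\sum_{w'\notin N[w]}x_{w'}$. Apply $(a-b)^2+ta^2\ge\varphi(t)b^2$ twice, noting that $\varphi(\alpha/2)\ge1/6$. The expression is then at least

$$g(\emptyset)^2\Big[\alpha+\sum_wx_w\varphi(\alpha+s_w/6)\Big].$$

The orientation gives $\sum_wx_w(s-s_w)\le(2k-1)\lambda_ks\le2s/3$. Bounding the concave function $\varphi$ below by its chord, the bracket is at least

$$Q(s)=\alpha+s\varphi(\alpha)+(s-\tfrac23)_+\big[\varphi(\alpha+s/6)-\varphi(\alpha)\big].$$

We check that $\frac95Q(s)>\lambda_k+s$. Since $\lambda_k\le1/2$, we have $\varphi(\alpha)\ge\frac27+\frac5{28}\lambda_k$. For $s\le2/3$,

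$$\tfrac95Q(s)-s-\lambda_k\ge0.72-0.28\lambda_k-\tfrac{17}{35}s>0.$$

For $s\ge2/3$, put $y=s+42/5$, so that $\varphi(\alpha+s/6)\ge1-6/y$. The arithmetic–geometric mean inequality gives

$$\tfrac95Q(s)-s-\lambda_k\ge\frac{4y}5+\frac{2448}{25y}-\frac{618}{35}-\frac{23}{350}\lambda_k\ge17.7-17.658-0.033>0.$$

As $Q(s)/s\to1$ at infinity, $B=\sup_{s\ge0}(\lambda_k+s)/Q(s)$ lies in $[1,9/5)$. $\square$

For $\mu=\mu_x$ and a function $f$, define

$$\mathcal E_v=x_v\mu\big(a_v(\nabla_vf)^2\big),\qquad \mathcal H_{uv}=x_ux_v\mu\big(a_ua_v(\nabla_u\nabla_vf)^2\big)\quad(u\notin N[v]).$$

Let $\mathcal E=\sum_v\mathcal E_v=-\langle f,\mathcal Lf\rangle$, and let $\mathcal H$ be the sum of $\mathcal H_{uv}$ over ordered pairs. Norms are in $L^2(\mu)$.

**Proposition 3.2.** *Let $G$ be $k$-orientable.*

*(a) $G$ satisfies $\mathrm{SI}(\lambda_k,\eta_k)$ for a constant $\eta_k$ depending only on $k$.*

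*(b) For each $0<\epsilon\le1$ there is $x_*(k,\epsilon)\in(0,\lambda_k]$ such that $\mathcal E+\mathcal H\le(1+\epsilon)\|\mathcal Lf\|^2$ whenever all fugacities are at most $x_*(k,\epsilon)$. In particular, $G$ satisfies $\mathrm{SI}(x_*(k,\epsilon),1+\epsilon)$.*

*Proof.* Let $x\in[0,\lambda_k]^V$ and $y_v=x_va_v\nabla_vf$. We have $\|\mathcal L_vf\|^2=(1+x_v)\mathcal E_v$. For distinct nonadjacent vertices, conditioning on all other spins gives $\langle\mathcal L_uf,\mathcal L_vf\rangle=\mathcal H_{uv}$. For adjacent vertices, $\mathcal L_uf\cdot\mathcal L_vf=y_uy_v$ pointwise. Thus

$$\|\mathcal Lf\|^2=\sum_v(1+x_v)\mathcal E_v+\mathcal H+2\sum_{u\to v}\mu(y_uy_v). \tag{3.1}$$

Fix $\omega\ge k$ and a configuration. Two vertices lie together in at most $k$ sets $W_w$. By Brouwer's fixed-point theorem there are numbers $c_{uv}\in[0,1]$, indexed by the directed edges, with

$$c_{uv}=1-\frac1\omega\sum_{w:\,u,v\in W_w}a_wc_{uw}c_{vw}.$$

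Put $\Sigma_w=\sum_{u\in W_w}c_{uw}y_u$. Let $\sum^w$ run over ordered nonadjacent pairs $(u,u')$ in $W_w$, including $u=u'$. The fixed-point equation gives

$$2\sum_{u\to v}y_uy_v=\sum_wa_w\Big[2y_w\Sigma_w+\frac{\Sigma_w^2}\omega-\frac1\omega{\sum}^w c_{uw}c_{u'w}y_uy_{u'}\Big].$$

Complete the square, and use $|y_uy_{u'}|\le\frac12x_ux_{u'}a_ua_{u'}\big((\nabla_uf)^2+(\nabla_{u'}f)^2\big)$. With $s_{uw}=\sum_{u'\in W_w\setminus N[u]}x_{u'}a_{u'}$, we get

$$2\sum_{u\to v}y_uy_v\ge-\omega\sum_wy_w^2-\frac1\omega\sum_{u\to w}x_ua_ua_w(\lambda_k+s_{uw})(\nabla_uf)^2. \tag{3.2}$$

Fix an edge $u\to w$, and condition on the configuration outside $W_w\setminus N[u]$, with $a_u=1$. Let $F$ be induced by the vertices of $W_w\setminus N[u]$ that this configuration does not block. Each of them has an edge to $w$, so out-degrees in $F$ are at most $k-1$. The factor $a_w$ vanishes unless $F$ is empty of particles, and then $s_{uw}$ is the total fugacity of $F$. Lemma 3.1, applied to $g=\nabla_uf$, yields

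$$x_u\mu\big(a_ua_w(\lambda_k+s_{uw})(\nabla_uf)^2\big)\le B\Big(\alpha\mathcal E_u+\sum_{v\notin N[u]}\mathcal H_{uv}\Big).$$

Each $u$ has at most $k$ out-neighbors, and $\mu(y_w^2)=x_w\mathcal E_w$. So (3.1) and (3.2) give

$$\|\mathcal Lf\|^2\ge\sum_v\big(1-(\omega-1)x_v\big)\mathcal E_v+\mathcal H-\frac{kB}\omega(\alpha\mathcal E+\mathcal H). \tag{3.3}$$

The choice $\omega=kB$ gives $\|\mathcal Lf\|^2\ge\gamma\mathcal E$, where

$$\gamma=1-\alpha-(kB-1)\lambda_k=k\lambda_k(\tfrac95-B)>0.$$

Applied to eigenfunctions, this shows that $\operatorname{Var}f\le\mathcal E/\gamma$ for all $f$. For $f=\sum_vh_v\sigma_v$ we have $\mathcal E=\sum_vh_v^2\mu(\sigma_v)$, which proves (a).

For (b), inequality (3.3) gives $\|\mathcal Lf\|^2\ge(1-\omega x_*-kB/\omega)(\mathcal E+\mathcal H)$. Choose $\omega$ large and then $x_*$ small. Spectral independence follows as in (a). $\square$

## 4. EXPONENTIAL MOMENTS OF LOCAL FUNCTIONS

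From now on $G$ is $k$-orientable and satisfies $\mathrm{SI}(\lambda,\eta)$, with $\lambda>0$ arbitrary. Call $\mu_x$ *admissible* if $x\in[0,\lambda]^V$. Pinning spins of an admissible measure leaves an admissible measure on the free vertices. Constants depend only on $k,\lambda,\eta$, and the unnumbered constants $c,C$ may change between lines.

Consider weights $w_A\ge0$ on nonempty sets $A\subseteq V$, with $\sum_{A\ni u}w_A\le1$ for every $u$. For a law $\pi$, let $\mathsf C(\pi)$ be the least constant such that

$$\operatorname{Var}_\pi\Big(\sum_Aw_Ag_A\Big)\le\mathsf C(\pi)\sum_Aw_A\operatorname{Var}_\pi g_A \tag{4.1}$$

for all such weights and all functions $g_A$ of $\sigma\cap A$. By duality, it is also the least constant in

$$\sum_Aw_A\operatorname{Var}_\pi\big(\pi[f\mid\sigma\cap A]\big)\le\mathsf C(\pi)\operatorname{Var}_\pi f. \tag{4.2}$$

The next lemma derives this inequality from a spectral gap, in the spirit of the universality of spectral independence [3].

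**Lemma 4.1** (Overlapping blocks). *There is $C_0\ge1$ such that $\mathsf C(\mu)\le C_0$ for every admissible $\mu$.*

*Proof.* We first show that, if a random set $\mathcal B$ is independent of $\sigma$ and contains each vertex with probability at least $1/2$, then

$$\operatorname{Var}f\le C\,\mathbb E\|f-P_{\mathcal B}f\|^2. \tag{4.3}$$

By shrinking $\mathcal B$ at random, we may assume that these probabilities equal $1/2$.

Suppose first that all fugacities are at most $x_*(k,1)$. Write $f-\mu(f)=\mathcal Lg$ and $\mathcal L_A=\sum_{v\in A}\mathcal L_v$. For an independent set $A$, the expansion (3.1) has no edge terms, so Proposition 3.2(b) gives $\|\mathcal L_Ag\|\le2\|\mathcal Lg\|$. Splitting into color classes gives $\|\mathcal L_Ag\|\le2\chi\|\mathcal Lg\|$ for every $A$. Since $\mathcal L=2\mathbb E\mathcal L_{\mathcal B}$ and $P_{\mathcal B}\mathcal L_{\mathcal B}=0$,

$$\operatorname{Var}f=2\mathbb E\langle f-P_{\mathcal B}f,\mathcal L_{\mathcal B}g\rangle\le4\chi\sqrt{\operatorname{Var}f}\;\mathbb E\|f-P_{\mathcal B}f\|.$$

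This proves (4.3) at small fugacity. In general, choose a constant $\theta$ with $\theta\lambda\le x_*(k,1)$. Corollary 2.2 and the case just proved, applied to $\mu^Y$, give

$$\theta^\eta\operatorname{Var}f\le C\,\mathbb E\operatorname{Var}(f\mid Y,\sigma\setminus\mathcal B)\le C\,\mathbb E\operatorname{Var}(f\mid\sigma\setminus\mathcal B).$$

Now let $f=\sum_Aw_Ag_A$, and let $n_A$ be independent Poisson variables with means $w_A/2$. Take $\mathcal B$ to be the complement of $\bigcup_{n_A>0}A$. It contains each vertex with probability at least $e^{-1/2}$. The function $2\sum_An_Ag_A$ depends only on $\sigma\setminus\mathcal B$, so

$$\mathbb E\|f-P_{\mathcal B}f\|^2\le\mathbb E\operatorname{Var}\Big(\sum_A(w_A-2n_A)g_A\Big)=2\sum_Aw_A\operatorname{Var}g_A.\qquad\square$$

Put $\delta=1/(16(k+1)C_0)$. The next proof removes a tilt by revealing a sparse random set. Guo and Pan [12] use this device for pair interactions. The resulting quadratic self-bound resembles Oppenheim's trickle-down argument [17].

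**Proposition 4.2.** *Let $\mu$ be admissible, and let $h_v$ be functions of $\sigma\cap U_v$ with $|h_v|\le\delta$. Then*

$$\log\mu\big(e^{\sum_vh_v}\big)\le\sum_v\mu\big(h_v+h_v^2/\delta\big).$$

*Proof.* Let $h=\sum_vh_v$ and $\pi\propto e^h\mu$. Given $\sigma\sim\pi$, mark each $v$ independently with probability $1-e^{-h_v-\delta}\le2\delta$. Let $\mathcal O$ consist of the marked set together with the spins in $U_v$ for all marked $v$.

The joint weight of $\sigma$ and the marked set is proportional to $\mu(\sigma)\prod_{v\text{ marked}}(e^{h_v+\delta}-1)$. Given $\mathcal O$, the law of $\sigma$ is therefore a pinning of $\mu$. For $f=\sum_Aw_Ag_A$, Lemma 4.1 gives

$$\mathbb E\operatorname{Var}(f\mid\mathcal O)\le C_0\sum_Aw_A\operatorname{Var}_\pi g_A.$$

We can also generate $\mathcal O$ by choosing candidates independently with probability $2\delta$, revealing their sets $U_v$, and then deciding which candidates to mark. The set revealed in this way is independent of $\sigma$ and contains each vertex with probability at most $2\delta(k+1)=1/(8C_0)$. By (4.2) and then (4.1),

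$$\operatorname{Var}\big(\mathbb E[f\mid\mathcal O]\big)\le\frac{\mathsf C(\pi)}{8C_0}\operatorname{Var}_\pi f\le\frac{\mathsf C(\pi)^2}{8C_0}\sum_Aw_A\operatorname{Var}_\pi g_A.$$

Hence $\mathsf C(\pi)\le C_0+\mathsf C(\pi)^2/(8C_0)$, which excludes the value $2C_0$.

The same argument applies to $\pi_t\propto e^{th}\mu$ for $0\le t\le1$. These measures have a common finite support. The constant in (4.2) is a maximum of operator norms over a compact set of weights, so $\mathsf C(\pi_t)$ is continuous in $t$. Since $\mathsf C(\pi_0)\le C_0$, it follows that $\mathsf C(\pi_t)\le2C_0$ throughout.

Let $Q=\sum_vh_v^2$. Applying (4.1) with weights $1/(k+1)$ on the sets $U_v$ gives

$$\operatorname{Var}_{\pi_t}h\le\frac{\pi_t(Q)}{8\delta},\qquad \operatorname{Var}_{\pi_t}Q\le\frac{\delta\,\pi_t(Q)}8.$$

Thus $\frac d{dt}\pi_t(Q)=\operatorname{Cov}_{\pi_t}(Q,h)\le\pi_t(Q)/8$, so $\pi_t(Q)\le2\mu(Q)$. The second derivative of $\log\mu(e^{th})$ equals $\operatorname{Var}_{\pi_t}h\le\mu(Q)/\delta$. Integrate twice. $\square$

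**Corollary 4.3.** *Let $\mu$ be admissible. For $0\le y_v\le\delta$,*

$$\log\mu\big(e^{\sum_vy_vb_v}\big)\le2\sum_vy_v\mu(b_v). \tag{4.4}$$

*If each event $A_v$ depends only on $\sigma\cap U_v$, then every $\nu\ll\mu$ satisfies*

$$\sum_v\Delta\big(\nu(A_v),\mu(A_v)\big)\le\frac4\delta D(\nu\|\mu). \tag{4.5}$$

*Proof.* The first claim is immediate. For the second, combine (2.1) with Proposition 4.2 for

$$h_v=\frac\delta2\,\frac{\nu(A_v)-\mu(A_v)}{\nu(A_v)+\mu(A_v)}\,\mathbf 1_{A_v},$$

reading $0/0$ as $0$. $\square$

## 5. ENTROPY OF VACANT NEIGHBORHOODS

For the events $\{b_v=1\}$, we now replace $\Delta$ by $\Psi$ in (4.5). This gains an unbounded logarithm when $\nu(b_v)\gg\mu(b_v)$. Write $X_W=|\sigma\cap W|$.

**Lemma 5.1** (Poisson-like lower tails). *Let $\mu=\mu_x$ be admissible and $W\subseteq V$. Put $m=\mu(X_W)$ and $s=-\log\mu(X_W=0)$. Then $cm\le s\le Cm$, and for integers $1\le j\le cs$,*

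$$\Big(\frac{cs}j\Big)^j\le\frac{\mu(X_W=j)}{\mu(X_W=0)}\le\Big(\frac{Cs}j\Big)^j.$$

*Proof.* Let $\mu^0=\mu(\cdot\mid X_W=0)$ and $m_0=\sum_{u\in W}x_u\mu^0(a_u)$. Summing over independent sets $S\subseteq W$, define

$$Z(z)=\frac{\mu(z^{X_W})}{\mu(X_W=0)}=\sum_Sz^{|S|}x^S\mu^0\Big(\prod_{u\in S}a_u\Big).$$

Then $\log Z(1)=s$. For $z\le z_0:=\min(1,\delta/\lambda)$, inequalities (4.4) and (1.4) give

$$\log Z(z)\le\log\mu^0\Big(\prod_{u\in W}(1+zx_ub_u)\Big)\le Czm_0. \tag{5.1}$$

Choose a color class for which $\Sigma=\sum x_ua_u$, summed over the vertices of $W$ in that class, has $\mu^0(\Sigma)\ge m_0/\chi$. Keep only subsets of that class in $Z(1)$. Jensen's inequality gives $s\ge m_0/(\chi(1+\lambda))$.

Let $m(z)=z(\log Z)'(z)$, the mean of $X_W$ after the fugacities on $W$ are multiplied by $z$. The corresponding variance is $zm'(z)$, so $0\le zm'(z)\le\eta m(z)$ for $z\le1$. Hence $z^\eta m\le m(z)\le m$. This gives $\log Z(z_0)\ge z_0^\eta m/\eta$, and therefore $m\le Cm_0$.

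By (5.1) and $m_0\le Cs$, there is a constant $z_1\le z_0$ with $\log Z(z_1)\le s/2$. Then

$$s/2\le\log Z(1)-\log Z(z_1)\le m\log(1/z_1).$$

So $m$, $m_0$ and $s$ are comparable.

The ratio in the statement is the coefficient of $z^j$ in $Z$. Its upper bound follows from (5.1) at $z=j/s$. For the lower bound, keep only the chosen color class and pick $j$ distinct vertices in succession. The coefficient is at least

$$\frac{\mu^0\big((\Sigma-j\lambda)_+^j\big)}{j!}\ge\frac{(m_0/\chi-j\lambda)_+^j}{j^j}.\qquad\square$$

Fix an admissible $\mu$, and write $\psi_v=\mu(b_v)=e^{-s_v}$. For $S\subseteq V$, let $\mu_{[S]}$ be $\mu$ conditioned on $b_v=1$ for all $v\in S$. This measure is admissible.

**Lemma 5.2** (Few neighborhoods are strongly boosted). *There are $\beta\in(0,1/2]$ and $C_1\ge1$ with the following property. Let $S,T\subseteq V$. Suppose that for each $v\in T$ we have a number $\ell_v\ge2/\beta$ with $\mu_{[S]}(b_v)\ge e^{\ell_v/2}\psi_v$. Then*

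$$\sum_{v\in T}s_v\min\big\{1,\,e^{\beta\ell_v}\mu_{[S]}(b_v)\big\}\le C_1\sum_{u\in S}s_u.$$

*Proof.* Write $\mu'=\mu_{[S]}$ and $X_v=X_{W_v}$. Lemma 5.1 gives

$$D(\mu'\|\mu)=-\log\mu(X_u=0\text{ for all }u\in S)\le C\sum_{u\in S}\mu(X_u)\le C\sum_{u\in S}s_u.$$

It therefore suffices to bound the sum over $T$ by $CD(\mu'\|\mu)$.

If $\mu'(X_v)\le\mu(X_v)/2$, then by subadditivity

$$\sum_{u\in W_v}\Delta\big(\mu'(\sigma_u),\mu(\sigma_u)\big)\ge\mu(X_v)/6\ge cs_v.$$

Each $u$ lies in at most $k$ sets $W_v$, so (4.5) bounds the contribution of these vertices.

For the remaining $v\in T$, Lemma 5.1 provides constants $c'\le1\le C'$ such that, for $1\le j\le c's_v$,

$$\mu'(X_v=j)\ge\mu'(b_v)(c's_v/j)^j,\qquad \mu(X_v=j)\le\psi_v(C's_v/j)^j.$$

Choose $\beta\le1/2$ with $4e^2\beta\le c'$ and $8\beta\log(C'/c')\le1$, and take $j=\lceil\beta\ell_v\rceil$. The hypothesis forces $\ell_v\le2s_v$, so $j\le2\beta\ell_v\le4\beta s_v$. Hence $c's_v/j\ge e^2$, and

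$$\frac{\mu'(X_v=j)}{\mu(X_v=j)}\ge e^{\ell_v/2}(c'/C')^j\ge e^{\ell_v/4}\ge2.$$

Since $j\le e^{j-1}$, we also have $(c's_v/j)^j\ge(c's_v/j)e^{2(j-1)}\ge c's_ve^{j-1}$. Consequently

$$\Delta\big(\mu'(X_v=j),\mu(X_v=j)\big)\ge\tfrac16\mu'(X_v=j)\ge c\,s_ve^{\beta\ell_v}\mu'(b_v).$$

A second application of (4.5) completes the proof. $\square$

**Proposition 5.3** (Entropy bound for vacancy). *For every admissible $\mu$ and every $\nu\ll\mu$,*

$$\sum_v\Psi\big(\nu(b_v),\mu(b_v)\big)\le CD(\nu\|\mu).$$

*Proof.* Put $\phi_v=\nu(b_v)$, $\ell_v=\log(\phi_v/\psi_v)$ and $T=\{v:\ell_v\ge2/\beta\}$. Outside $T$ we have $\Psi\le C\Delta$, and (4.5) applies. It remains to bound $\Lambda=\sum_{v\in T}\phi_v\ell_v$.

We reveal a sparse sample of the vacant neighborhoods, roughly in increasing order of $\kappa_v=s_v/\ell_v$. Put $r=\beta/(64C_1)$. For $v\in T$, let $\xi_v$ be Bernoulli($r$) and let $\tau_v$ be uniform on $[\kappa_v,2\kappa_v]$. These variables are independent of each other and of $\sigma$. Define

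$$S=\{v\in T:\xi_vb_v(\sigma)=1\},\qquad S(\tau)=\{u\in S:\tau_u<\tau\}.$$

For $A\subseteq V$ put

$$g_v(A)=\mu_{[A]}(b_v),\qquad \tilde g_v(A)=\min\{1,e^{\beta\ell_v}g_v(A)\},\qquad F_v(A)=\tilde g_v(A)\,\mathbf 1\{g_v(A)\ge e^{\ell_v/2}\psi_v\}.$$

An omitted argument means $A=S(\tau_v)$.

Condition on the times $\tau_v$. When $\sigma\sim\mu$, the probability of a given value of $S$ is at most $\prod_{v\in S}rg_v$. Compare this with the law that scans $T$ in time order and includes $v$ with odds $r\tilde g_v$. That law gives $S$ probability $\prod_{v\in S}r\tilde g_v\prod_{v\in T}(1+r\tilde g_v)^{-1}$. By data processing and nonnegativity of relative entropy,

$$D(\nu\|\mu)\ge\mathbb E\Big[\sum_{v\in S}\log\frac{\tilde g_v}{g_v}-r\sum_{v\in T}\tilde g_v\Big],$$

where from now on $\sigma\sim\nu$.

If the indicator in $F_v$ is zero, then $e^{\beta\ell_v}g_v<\phi_v\le1$. It follows that $\tilde g_v\le\phi_v+F_v$ always, and that $\log(\tilde g_v/g_v)\ge0$ equals $\beta\ell_v$ unless $F_v=1$. Since $\xi_v$ is independent of $(\sigma,S(\tau_v))$,

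$$D(\nu\|\mu)\ge r\sum_{v\in T}\big[\beta\ell_v(\phi_v-\mathbb EF_v)-\phi_v-\mathbb EF_v\big]\ge r\Big(\frac\beta2\Lambda-2\sum_{v\in T}\ell_v\mathbb EF_v\Big). \tag{5.2}$$

Given $\tau_v=\tau$, the set $S(\tau_v)$ has the law of $S(\tau)$ conditioned on $\xi_v=0$. That event has probability at least $1/2$, so

$$\ell_v\mathbb EF_v\le\frac{2\ell_v}{\kappa_v}\int_{\kappa_v}^{2\kappa_v}\mathbb EF_v(S(\tau))\,d\tau\le8s_v\int_0^\infty\mathbb EF_v(S(\tau))\,\frac{d\tau}{\tau^2}.$$

Lemma 5.2 gives $\sum_vs_vF_v(A)\le C_1\sum_{u\in A}s_u$ for every $A$. Therefore

$$\sum_{v\in T}\ell_v\mathbb EF_v\le8C_1\,\mathbb E\sum_{u\in S}\frac{s_u}{\tau_u}\le8C_1r\Lambda=\frac\beta8\Lambda.$$

Now (5.2) gives $D(\nu\|\mu)\ge r\beta\Lambda/4$. $\square$

## 6. A MARGINAL INEQUALITY AT SMALL FUGACITY

In this section all fugacities equal a number $x\in(0,\lambda]$, and $\nu$ has full support. Constants do not depend on $x$. We use the notation of Section 2, with $D=D(\nu\|\mu)$. Put $R=e^8(1+\lambda)^{4k+4}$, and call $v$ *large* if $p_v>Rq_v$. Define

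$$J^+=\sum_{v\text{ large}}p_v\log\frac{p_v}{q_v},\qquad \hat J=\sum_v\Psi(\hat p_v,q_v),\qquad \Psi_v=\Psi\big(\nu(b_v),\mu(b_v)\big).$$

Proposition 5.3 says that $\sum_v\Psi_v\le CD$.

**Lemma 6.1** (Birth rates). *There are $x_1>0$ and $C_2\ge1$ such that $\hat J\le\frac18D+C_2J^+$ whenever $x\le x_1$.*

*Proof.* Put $\epsilon=1/(128\chi)$, $\rho_v=\nu(a_v)/\mu(a_v)=\hat p_v/q_v$ and $r_v=\nu(b_v)/\mu(b_v)$. By (1.4), for small $x$ we have $\mu(a_v)\ge(1-\epsilon/4)\mu(b_v)$, and hence $\rho_v\le r_v/(1-\epsilon/4)$. We split the vertices into three groups.

*Group 1: $|\rho_v-1|\le\epsilon$.* Let $T$ be the part of this group in one color class, and put $g_v=(\rho_v-1)/(4\epsilon)$. Conditioning on $\sigma\setminus T$ and using the first identity in (1.4) gives

$$\mu\Big(\prod_{v\in T}(1+xg_va_v)\Big)=\mu\Big(\prod_{v\in T}(1+g_v)^{\sigma_v}\Big).$$

For small $x$, Proposition 3.2(b) gives $\mathrm{SI}(3x/2,1+\epsilon)$. Differentiating twice shows that $z\mapsto\log\mu\big(\prod_{v\in T}z_v^{\sigma_v/(1+\epsilon)}\big)$ is concave on the box where every $z_v^{1/(1+\epsilon)}$ lies in $[1/2,3/2]$. This is fractional log-concavity [2]. The tangent plane at $z\equiv1$ yields

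$$\log\mu\Big(\prod_{v\in T}(1+g_v)^{\sigma_v}\Big)\le\sum_{v\in T}q_v\frac{(1+g_v)^{1+\epsilon}-1}{1+\epsilon}\le\sum_{v\in T}q_v(g_v+\epsilon g_v^2).$$

Take $x\le\epsilon/2$. By (2.1) and the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$D\ge\sum_{v\in T}q_v\big[(\rho_v-1)g_v-2\epsilon g_v^2\big]=\frac1{8\epsilon}\sum_{v\in T}q_v(\rho_v-1)^2.$$

Since $\Psi(\hat p_v,q_v)\le q_v(\rho_v-1)^2$, this group contributes at most $8\epsilon\chi D=D/16$ to $\hat J$.

*Group 2: $|\rho_v-1|>\epsilon$ and $|r_v-1|\ge\epsilon/2$.* Here $\rho_v\le2r_v$, so

$$\Psi(\rho_v,1)\le1+\Psi(2r_v,1)\le C\Psi(r_v,1).$$

Also $q_v\le x\mu(b_v)$. Thus $\Psi(\hat p_v,q_v)\le Cx\Psi_v$, and the group contributes at most $CxD$.

*Group 3: the remaining set $T$.* These vertices have $|r_v-1|<\epsilon/2$, which forces $\rho_v<1-\epsilon$. They contribute at most $xm_T$, where $m_T=\sum_{v\in T}\mu(b_v)$. Put

$$Q_w=\sum_{v\in T\cap U_w}b_v,\qquad d_w=\mu(Q_w),$$

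so that $\sum_wd_w\le(k+1)m_T$. For $v\in T$ we have $\nu(b_v-a_v)\ge\epsilon\mu(b_v)/2$. Moreover $b_v-a_v\le b_v\sum_{w:v\in U_w}\sigma_w$. Hence

$$\frac\epsilon2m_T\le\sum_w\nu(\sigma_wQ_w). \tag{6.1}$$

Let $\delta'=\delta/(k+1)$ and $y_w=e^{-2\delta'd_w}(e^{\delta'Q_w}-1)\ge0$. Removing particles can only increase $y_w$. Deleting a set $S$ from the configurations that contain it therefore shows that $\mu(\prod_{w\in S}\sigma_wy_w)\le x^{|S|}\mu(\prod_{w\in S}y_w)$. Thus

$$\mu\big(e^{\delta'\sum_w\sigma_w(Q_w-2d_w)}\big)\le\mu\Big(\prod_w(1+\sigma_wy_w)\Big)\le\mu\Big(\prod_w(1+xy_w)\Big).$$

Write $1+xy_w=(1-t_w)+t_we^{\delta'Q_w}$, where $t_w=xe^{-2\delta'd_w}\in[0,1]$. Expand the product and apply (4.4) to each term. The last expectation is at most

$$\prod_w\big(1-t_w+t_we^{2\delta'd_w}\big)\le\exp\Big(2x\delta'\sum_wd_w\Big).$$

Together with (2.1) and (6.1), this gives

$$\frac\epsilon2m_T\le\frac D{\delta'}+2\sum_w(p_w+x)d_w.$$

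Put $p_*=\epsilon/(16(k+1))$ and take $x\le p_*/R$. Since $4p_*\sum_wd_w\le\epsilon m_T/4$,

$$\frac\epsilon4m_T\le\frac D{\delta'}+2\sum_{w:\,p_w>p_*}p_wd_w.$$

If $p_w>p_*$, then $q_w\le xe^{-s_w}$ gives $p_w/q_w>Re^{s_w}$, so $w$ is large. By Lemma 5.1,

$$xd_w\le x+2\sum_{v\in W_w}q_v\le C(1+s_w)\le C\log\frac{p_w}{q_w}.$$

Hence $xm_T\le C(xD+J^+)$.

Adding the three groups gives $\hat J\le(\frac1{16}+Cx)D+CJ^+$, which proves the lemma. $\square$

**Proposition 6.2.** *For all $x\le\lambda$,*

$$J\le C(I+D). \tag{6.3}$$

*There are also constants $x_0,C_3,C_4>0$ such that, for $x\le x_0$,*

$$J\le\tfrac12D+C_3\Gamma+C_4I. \tag{6.4}$$

*Proof.* Suppose $v$ is large and $\hat p_v\ge\sqrt{p_vq_v}$. Then (1.4) and the choice of $R$ give $\nu(b_v)/\mu(b_v)\ge(p_v/q_v)^{1/4}\ge e^2$. Therefore

$$\nu(b_v)\log\frac{p_v}{q_v}\le8\Psi_v. \tag{6.5}$$

As $p_v\le\nu(b_v)$, this bounds the contribution of $v$ to $J$. If $v$ is large and $\hat p_v<\sqrt{p_vq_v}$, then

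$$p_v\log\frac{p_v}{q_v}\le2p_v\log\frac{p_v}{\hat p_v}\le4\Phi(p_v,\hat p_v).$$

The vertices that are not large contribute at most $CD$ by (4.5). This proves (6.3).

Write $\Gamma_v=(p_v-\hat p_v)\log(p_v/q_v)$. For large $v$,

$$\Gamma_v\ge\tfrac12p_v\log\frac{p_v}{q_v}-8x\Psi_v.$$

This is clear if $\hat p_v\le p_v/2$. Otherwise it follows from (6.5) and $\hat p_v\le x\nu(b_v)$.

For the other vertices and any $\zeta>0$,

$$\Gamma_v\ge-\zeta\Psi(p_v,q_v)-C_\zeta\Phi(p_v,\hat p_v).$$

Indeed, if $\hat p_v>2p_v$, then $\Gamma_v\ge-(\hat p_v-p_v)\log R\ge-\Phi(p_v,\hat p_v)\log_2R$. If $\hat p_v\le2p_v$, multiply the bounds $(p_v-\hat p_v)^2\le2p_v\Phi(p_v,\hat p_v)$ and $p_v\log^2(p_v/q_v)\le C\Psi(p_v,q_v)$. The latter holds because $p_v\le Rq_v$. This gives $\Gamma_v^2\le C\Phi(p_v,\hat p_v)\Psi(p_v,q_v)$.

Summing over all vertices,

$$J^+\le2\Gamma+2\zeta J+2C_\zeta I+CxD. \tag{6.6}$$

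The identity $\Gamma_v=\Psi(p_v,q_v)+\Psi(\hat p_v,p_v)-\Psi(\hat p_v,q_v)$ gives $J\le\Gamma+\hat J$. Apply Lemma 6.1, and then (6.6) with $\zeta=1/(4C_2)$:

$$J\le(1+2C_2)\Gamma+\tfrac12J+CI+(\tfrac18+Cx)D.$$

Choosing $x_0\le x_1$ with $Cx_0\le1/8$ proves (6.4). $\square$

## 7. ENTROPY DECAY AND THE ORIGINAL CHAIN

We now build a modified entropy that decays exponentially, as in the method of hypocoercivity [18].

*Proof of Theorem 1.2.* Let $\mu=\mu_\lambda$. By continuity we may assume that $\nu$ has full support. Let it evolve under $\mathcal L$.

For each $Y$, the measure $\mu^Y$ has constant fugacity $\theta\lambda$ on an induced subgraph of $G$. That subgraph is $k$-orientable and satisfies $\mathrm{SI}(\lambda,\eta)$, so Proposition 6.2 applies to $(\nu^Y,\mu^Y)$.

Put $\theta_0=\min(1/2,x_0/\lambda)$. For $\theta\le\theta_0$, average (6.4) over $Y$ and use Lemma 2.1:

$$\theta H'\le\frac H2-C_3\frac{\theta}{1-\theta}\dot K(\theta)-C_4\theta\dot D.$$

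Equivalently,

$$\big(\theta^{-1/2}H\big)'\le-\theta^{-1/2}\Big(\frac{C_3\dot K(\theta)}{1-\theta}+C_4\dot D\Big).$$

The function $K$ is smooth on $[0,1)$ and $K(0)=D$, so $\theta^{-1/2}H(\theta)\to0$ as $\theta\to0$. Integrating gives

$$\theta_0^{-1/2}H(\theta_0)\le-\frac d{dt}\int_0^{\theta_0}\Big(\frac{C_3K(\theta)}{1-\theta}+C_4D\Big)\frac{d\theta}{\sqrt\theta}. \tag{7.1}$$

For $\theta\ge\theta_0$, averaging (6.3) gives $H'\le C(H-\dot D)$. Since $-\dot D\ge0$ and $H(\theta)\to D$ as $\theta\to1$, Grönwall's inequality yields $D\le C(H(\theta_0)-\dot D)$. Combining this with (7.1), there are constants $C_5,C_6>0$ such that

$$\mathcal F=C_5D+C_6\int_0^{\theta_0}\frac{K(\theta)}{(1-\theta)\sqrt\theta}\,d\theta\qquad\text{satisfies}\qquad\dot{\mathcal F}\le-D.$$

Data processing gives $0\le K\le D$, so $C_5D\le\mathcal F\le CD$. Hence $\dot{\mathcal F}\le-\mathcal F/C$. As $\mathcal L=(1+\lambda)L$, this proves (1.3).

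We pass to discrete time. Every independent set has $\log(1/\mu(\sigma))\le Cn$, so Pinsker's inequality gives

$$\max_\sigma\|e^{tL}(\sigma,\cdot)-\mu\|_{\rm TV}\le C\sqrt n\,e^{-ct}. \tag{7.2}$$

Testing against eigenfunctions and letting $t\to\infty$ shows that $-L$ has spectral gap at least $c$. The matrix $M$ is an average of orthogonal projections. Its spectrum on mean-zero functions therefore lies in $[0,1-c/n]$.

Fix an integer $j\ge1$ and put $A=e\sqrt j$. By Stirling's bound, entrywise

$$e^{(j/n)L}=e^{j(M-\mathrm{Id})}\ge\frac{e^{-j}j^j}{j!}M^j\ge\frac{M^j}A.$$

Split $M^j(\sigma,\cdot)$ into its minimum with $A\mu$ and a remainder. By (7.2), the remainder has mass at most $CA\sqrt n\,e^{-cj/n}$. The first part has density at most $A$. After $j$ further steps, this density is within $Ae^{-cj/n}$ of its mean in $L^2(\mu)$. Consequently

$$\|M^{2j}(\sigma,\cdot)-\mu\|_{\rm TV}\le C\sqrt{jn}\,e^{-cj/n}\le Cn\,e^{-cj/(2n)},$$

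which implies (1.1). $\square$

*Proof of Theorem 1.1.* For $\lambda\le\lambda_k$, Proposition 3.2(a) gives $\mathrm{SI}(\lambda,\eta_k)$. Apply Theorem 1.2. $\square$

*Proof of Corollary 1.3.* Assume (3). Testing against eigenfunctions and letting $\varepsilon\to0$ shows that every nontrivial eigenvalue of $M$ is at most $e^{-1/(Cn)}$, which gives (2). Applying the Poincaré inequality to linear functions shows that (2) implies (1).

Assume (1), with constant $\eta\ge1$, and let $G\in\mathcal G$. Attach to a vertex $v$ a new neighbor carrying $d$ new leaves. The enlarged graph belongs to $\mathcal G$. Summing out the new vertices multiplies the fugacity of $v$ by

$$\big(1+\lambda(1+\lambda)^{-d}\big)^{-1}.$$

These factors are less than one and tend to one, so their finite products are dense in $[0,1]$. Apply (1) to graphs enlarged in this way, with $h$ supported on $V$. This gives (1.2) for a dense set of $x\in[0,\lambda]^V$, and then for all such $x$ by continuity. Theorem 1.2 gives (3). $\square$

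## 8. HOW THIS REMOVES THE TREE STRUCTURE

From [1] we keep the observation that entropy can contract over a fixed time without any uniform infinitesimal inequality. That paper obtains the contraction on stars and transfers it by censoring. Here it holds for the uncensored dynamics on the whole graph. The integral term in $\mathcal F$ accounts for the delay between the death of a high-degree vertex and the resulting loss of entropy. Some prefactor is needed in (1.3), since $C=1$ would be the modified logarithmic Sobolev inequality that fails on stars.

The geometry enters through the orientation alone. It makes the sets $W_v$ overlap boundedly, leaves each vertex with few other neighbors, and bounds the chromatic number. Short cycles are allowed, including the triangles handled by the fixed point in Proposition 3.2.

The order $n\log n$ in Theorem 1.1 is attained by the edgeless graph. The order $1/k$ of the fugacity range is also best possible. Every $2k$-regular graph is $k$-orientable, and for $k\ge2$ there are such graphs with exponential mixing time at fugacities just above the uniqueness threshold, which is asymptotic to $e/(2k)$ [16]. We do not claim that $1/(3k-1)$ is the exact threshold. By Corollary 1.3, determining that threshold is now a question about the variance of linear statistics.

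## REFERENCES

[1] *Optimal mixing for the hard-core model on arbitrary trees at small fugacity*, AI-generated manuscript prompted by Z. Li.

[2] Y. Alimohammadi, N. Anari, K. Shiragur, and T.-D. Vuong, *Fractionally log-concave and sector-stable polynomials: counting planar matchings and more*, STOC 2021.

[3] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, *Universality of spectral independence with applications to fast mixing in spin glasses*, SODA 2024.

[4] N. Anari, K. Liu, and S. Oveis Gharan, *Spectral independence in high-dimensional expanders and applications to the hardcore model*, FOCS 2020.

[5] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta, *Spectral gap estimates for interacting particle systems via a Bochner-type identity*, Journal of Functional Analysis **232** (2006).

[6] X. Chen, W. Feng, Y. Yin, and X. Zhang, *Rapid mixing of Glauber dynamics via spectral independence for all degrees*, FOCS 2021.

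[7] X. Chen, W. Feng, Y. Yin, and X. Zhang, *Optimal mixing for two-state anti-ferromagnetic spin systems*, FOCS 2022.

[8] X. Chen, X. Yang, Y. Yin, and X. Zhang, *Spectral independence beyond total influence on trees and related graphs*, arXiv:2404.04668.

[9] Y. Chen and R. Eldan, *Localization schemes: a framework for proving mixing bounds for Markov chains*, FOCS 2022.

[10] C. Efthymiou, T. P. Hayes, D. Štefankovič, and E. Vigoda, *Optimal mixing via tensorization for random independent sets on arbitrary trees*, arXiv:2307.07727.

[11] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller, *A simple proof of rapid mixing on random regular graphs beyond uniqueness*, arXiv:2606.27545.

[12] Hongfu Guo and C. Pan, *Degree-free block factorization of entropy from spectral independence*, arXiv:2612.46366.

[13] Heng Guo and X. Zhang, *Approximating spin systems on planar graphs*, arXiv:2608.06172.

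[14] S. L. Hakimi, *On the degrees of the vertices of a directed graph*, Journal of the Franklin Institute **279** (1965).

[15] Y. Kondratiev, T. Kuna, and N. Ohlerich, *Spectral gap for Glauber type dynamics for a special class of potentials*, Electronic Journal of Probability **18** (2013).

[16] E. Mossel, D. Weitz, and N. Wormald, *On the hardness of sampling independent sets beyond the tree threshold*, Probability Theory and Related Fields **143** (2009).

[17] I. Oppenheim, *Local spectral expansion approach to high dimensional expanders, Part I: Descent of spectral gaps*, Discrete & Computational Geometry **59** (2018).

[18] C. Villani, *Hypocoercivity*, Memoirs of the American Mathematical Society **202** (2009).
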